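\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\bE{\mathbb E}
\def\cC{\mathcal C}
\def\cF{\mathcal F}
\def\cH{\mathcal H}
\def\cS{\mathcal S}
\def\eps{\varepsilon}
\def\one{\mathbf 1}
\def\cXsem{\mathcal X_{\mathrm{sem}}}
\def\cXBV{\mathcal X_{\mathrm{BV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Optimal trade execution with drift under transient price impact: a short proof of the Lorenz--Schied theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lorenz and Schied on minimal expected liquidation costs under linear transient price impact with exponential resilience. The unaffected price is the sum of a square-integrable martingale and a predictable drift of square-integrable variation. One explicit change of variables turns the expected costs, up to a constant, into a squared $L^2$-norm plus a linear functional. The criterion for finite costs then follows from the Riesz representation theorem, and the formulas for the costs and the strategy follow by completing a square. The criterion has to be imposed on the closed trading interval, which corrects the original statement for drifts that jump at the liquidation time. As a corollary, when the minimal costs are finite, they are attained by a bounded semimartingale strategy if and only if the derivative of the drift agrees almost everywhere with a bounded semimartingale.
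\end{abstract}

\section{Introduction}

A trader who unwinds a large position moves the price, and the market needs time to recover. In the model of \cite{ow}, this price impact is linear in the traded volume and fades at an exponential rate. If the unaffected price is a martingale, the cheapest way to liquidate is to place two equal block orders, one at each end of the trading interval, and to trade at constant speed in between; see also \cite{GSS}.

\cite{LS} found out what becomes of this solution when the unaffected price has a general drift. By their Theorem~1, the expected costs are bounded below only if the drift is absolutely continuous with a square-integrable derivative. In that case the infimum has a closed form, which is the same for strategies of bounded variation and for semimartingale strategies, and an optimal strategy, if there is one, is explicit. Their proof rests on six lemmas. It verifies a guessed value function for a family of auxiliary drifts, constructs a strategy for each of them, and derives uniform moment bounds for these strategies. It then smooths their martingale parts to return to bounded variation, treats singular drifts and non-square-integrable derivatives by separate constructions, and finally passes to the limit in the auxiliary drift. We know of no other proof of the complete theorem.

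Related problems have been simplified by taking the price impact, instead of the position, as the control. Cost formulas in terms of the impact appear in \cite{FSU14,FSU19}. For a trader with a price signal and a free terminal position, they lead to a pointwise optimization; see \cite{Hey}. Under a liquidation constraint, however, the terminal impact depends on the entire earlier impact path, so that different times remain coupled. For a martingale price and stochastic liquidity, \cite{AKU} handle this by a one-to-one correspondence with a linear-quadratic control problem, together with a density argument for strategies of finite variation. \cite{NV} use a Hilbert space approach for a model with a random terminal target.

In this paper, we use as the control a weighted average $u$ of position and impact. With the right weights, the coupling disappears: the impact costs are, path by path, a constant plus a multiple of $\int_0^Tu_t^2\,dt$. Moreover, $u$ can be chosen freely before the liquidation time, and the strategy is recovered from $u$ by one Lebesgue integral that does not involve the drift. In particular, step processes $u$ give strategies of bounded variation. All assertions of the theorem can then be read off from a single formula for the expected costs, which is valid whether or not the drift is absolutely continuous. No auxiliary drifts, moment bounds for strategies, or smoothing are needed.

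The ingredients have precedents. Measuring a control by its deviation from an optimal feedback is a standard device of linear-quadratic control, and our weighted average already occurs inside a square in Lemma~2 of \cite{LS}. Reparametrizing strategies and then arguing by density is in the spirit of \cite{AKU}. The use of the Riesz theorem to deduce absolute continuity of a drift from a finite optimal value is taken from \cite{LZ}, who apply it to logarithmic utility. Our contribution is to take $u$ as the free variable and to express the costs through $u$ for an arbitrary drift, which makes these tools sufficient for the whole theorem.

\section{Statement of results}

\subsection{Model setup}

We work in the setting of \cite{LS}. Fix a liquidation time $T>0$, an initial position $x\in\bR$, and a resilience rate $\rho>0$. Let $(\Omega,\cF,(\cF_t),\bP)$ satisfy the usual conditions, with $\cF_0$ trivial. Processes are indexed by $[0,T]$, semimartingales are c\`adl\`ag, and ``bounded'' means bounded by a deterministic constant. The \emph{unaffected price} is
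$$S^0_t=S_0+M_t+A_t.$$
Here $S_0\in\bR$, the martingale $M$ is c\`adl\`ag and square-integrable, and $M_0=A_0=0$. The \emph{drift} $A$ is c\`adl\`ag and predictable, and its total variation on $[0,T]$ belongs to $L^2(\bP)$.

\begin{definition}
The class $\cXsem(x,T)$ consists of all bounded semimartingales $X$ with $X_T=0$, equipped with the initial value $X_{0-}=x$. The class $\cXBV(x,T)$ consists of those $X\in\cXsem(x,T)$ whose total variation is bounded.
\end{definition}

A strategy may jump at time $0$. Integrals over $[0,t]$ include the initial jump of the integrator, integrals over $(0,t]$ do not, and $[U,V]_0=\Delta U_0\Delta V_0$. The product rule thus reads
\begin{equation}\label{product}
U_tV_t=U_{0-}V_{0-}+\int_{[0,t]}U_{s-}\,dV_s+\int_{[0,t]}V_{s-}\,dU_s+[U,V]_t.
\end{equation}
The \emph{price impact} of $X\in\cXsem(x,T)$ is
$$E^X_t:=e^{-\rho t}\int_{[0,t]}e^{\rho s}\,dX_s,\qquad E^X_{0-}:=0,$$
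and its \emph{liquidation costs} are
\begin{equation}\label{costs}
\cC(X):=\int_{[0,T]}S^0_{t-}\,dX_t+[S^0,X]_T+\int_{[0,T]}E^X_{t-}\,dX_t+\frac12[X]_T.
\end{equation}
Time $0$ contributes $S_0\Delta X_0$ to the first two terms, whatever the value of $S^0_{0-}$. We may therefore set $S^0_{0-}:=S_0$.

\subsection{Minimizing the expected costs}

The relevant condition on the drift is
\begin{equation}\label{AC}
A_t=\int_0^tA'_s\,ds\quad\text{for all $t\in[0,T]$, $\bP$-a.s.,}\qquad\text{with}\quad\bE\Big[\,\int_0^T(A'_t)^2\,dt\,\Big]<\infty.
\end{equation}
It determines $A'$ only $dt\otimes\bP$-a.e. A process that equals $A'$ a.e.\ will be called a \emph{representative} of $A'$. A predictable one is given by the limit of $n(A_t-A_{(t-1/n)^+})$ where this limit exists in $\bR$, and by zero elsewhere. Let
$$\varphi(t):=\frac1{2+\rho(T-t)},\qquad g(t):=1+\rho(T-t).$$
Whether or not \eqref{AC} holds, we define a c\`adl\`ag martingale $Z$ and a semimartingale $Y$ by
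$$Z_t:=-\bE\Big[\,A_T+\rho\int_0^TA_s\,ds\,\Big|\,\cF_t\,\Big],\qquad Y_t:=Z_t+\rho\int_0^tA_s\,ds+g(t)A_t,$$
and we write $N_t:=\int_{(0,t]}\varphi(s)\,dZ_s$.

\begin{theorem}[Lorenz and Schied]\label{main}\mbox{}
\begin{enumerate}
\item[\rm(a)] If \eqref{AC} holds, then
\begin{equation}\label{value}
\begin{split}
&\inf_{X\in\cXBV(x,T)}\bE[\,\cC(X)\,]=\inf_{X\in\cXsem(x,T)}\bE[\,\cC(X)\,]\\
&\qquad=-xS_0+\frac{x^2+xY_0}{2+\rho T}-\frac\rho4\,\bE\bigg[\,\int_0^T\Big(\varphi(t)Y_t-\frac1\rho A'_t\Big)^2\,dt\,\bigg].
\end{split}
\end{equation}
If \eqref{AC} fails, both infima equal $-\infty$.

\item[\rm(b)] Assume \eqref{AC}. If the second infimum is attained, then $A'$ has a semimartingale representative. The optimal strategy is then unique and, in terms of any such representative, it is given for $0\le t<T$ by
\begin{equation}\label{optimal}
X_t=\frac{xg(t)-\frac12(1+\rho t)Y_0}{2+\rho T}-\frac12N_t+\frac1{2\rho}A'_t-\frac\rho2\int_0^t(N_s+A_s)\,ds.
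\end{equation}
If the first infimum is attained, then in addition the right-continuous process $\frac1\rho A'-N$ has finite variation on $[0,T]$, $\bP$-a.s.

\item[\rm(c)] Assume \eqref{AC}. If $A'$ is a.e.\ bounded and has a semimartingale representative, then the second infimum is attained.
\end{enumerate}
\end{theorem}

This is Theorem~1 of \cite{LS}, with two differences. Part (b) is stated there for bounded $A'$ only. The other difference is a correction at the endpoint $T$.

\begin{remark}[A jump of the drift at the liquidation time]
In the version of March 3, 2013 of \cite{LS}, the identity in \eqref{AC} is required only for $t<T$. If $\Delta A_T=0$ a.s., this makes no difference. If $A$ can jump at $T$, the closed interval is needed. For example, let $x=0$, $M=0$, and $A=\one_{\{T\}}$, so that $A$ vanishes on $[0,T)$. The round trip $X=k\one_{[T-\eps,T)}$ has costs
$$\cC(X)=-k+k^2(1-e^{-\rho\eps})\le-k+\rho\eps k^2,$$
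which tend to $-\infty$ for $\eps=k^{-2}$ and $k\uparrow\infty$. Theorem~\ref{main} covers these drifts as well: both infima are $-\infty$ whenever $\bP[\,\Delta A_T\ne0\,]>0$.\hfill$\diamondsuit$
\end{remark}

The boundedness assumed in part (c) is in fact necessary, so that the existence of an optimal strategy can be characterized.

\begin{corollary}\label{existence}
Under \eqref{AC}, an optimal strategy in $\cXsem(x,T)$ exists if and only if $A'$ has a representative that is a bounded semimartingale.
\end{corollary}

\section{Proofs}

Besides the product rule, Gronwall's lemma, and the Riesz representation theorem for Hilbert spaces, we use three textbook facts; see \citet[I.4.40, I.2.2, and I.3.16]{JS}.
\begin{enumerate}
\item[(F1)] The stochastic integral over $(0,t]$ of a bounded predictable process with respect to a square-integrable martingale is a martingale starting at zero.
\item[(F2)] The sets $(s,t]\times F$ with $0\le s<t\le T$ and $F\in\cF_s$ generate the predictable $\sigma$-field on $(0,T]\times\Omega$.
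\item[(F3)] A predictable c\`adl\`ag martingale of finite variation that starts at zero vanishes identically, $\bP$-a.s.
\end{enumerate}

Let $\cH$ be the Hilbert space of predictable processes in $L^2((0,T]\times\Omega,dt\otimes\bP)$, with inner product $\langle u,v\rangle=\bE[\int_0^Tu_tv_t\,dt]$ and norm $\|\cdot\|$. An adapted c\`adl\`ag process agrees a.e.\ with its left limits, so it defines an element of $\cH$ if its norm is finite. Let $\cS$ be the linear span of the step processes
$$\one_F\one_{[s,t)},\qquad 0\le s<t\le T,\quad F\in\cF_s.$$
The sets in (F2) form a $\pi$-system that contains $(0,T]\times\Omega$. Hence only $0$ is orthogonal to $\cS$, that is, $\cS$ is dense in $\cH$.

We record some immediate consequences of the definitions. First,
$$\varphi'=\rho\varphi^2,\qquad(1/\varphi)'=-\rho,\qquad1/\varphi=1+g,\qquad\varphi(T)=1/2.$$
Second, $Z$ is a square-integrable martingale, $\|Y\|<\infty$, and
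\begin{equation}\label{dY}
dY_t=dZ_t+g(t)\,dA_t\quad\text{on $(0,T]$},\qquad Y_T=0.
\end{equation}
Third, the impact $E=E^X$ satisfies $dE_t=dX_t-\rho E_t\,dt$ and $E_0=X_0-x$, so that
\begin{equation}\label{dE}
X_t-E_t=x+\rho\int_0^tE_s\,ds.
\end{equation}
By Gronwall's lemma, $E$ is bounded, and on each interval $[0,t]$ it is the only c\`adl\`ag solution of \eqref{dE}.

Our new control variable is
$$u^X:=\varphi X+(1-\varphi)E^X=E^X+\varphi\,(X-E^X).$$
The first lemma shows that it can be prescribed freely on $[0,T)$. For a bounded semimartingale $u$, we put
$$W^u_t:=\varphi(0)x+\rho\int_0^t\varphi(s)u_s\,ds.$$

\begin{lemma}[Change of variables]\label{change}\mbox{}
\begin{enumerate}
\item[\rm(a)] If $X\in\cXsem(x,T)$, then $u=u^X$ is a bounded semimartingale, and on $[0,T]$
\begin{equation}\label{inverse}
W^u=\varphi\,(X-E^X),\qquad E^X=u-W^u,\qquad X=u+gW^u.
\end{equation}
\item[\rm(b)] If $u$ is a bounded semimartingale, then $X:=(u+gW^u)\one_{[0,T)}$, with $X_{0-}:=x$, belongs to $\cXsem(x,T)$, and $u^X=u$ on $[0,T)$. If $u\in\cS$, then $X\in\cXBV(x,T)$.
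\end{enumerate}
\end{lemma}

\noindent{\bf Proof.} (a) Since $X$ and $E=E^X$ are bounded semimartingales, so is $u$. Let $W:=\varphi\,(X-E)$, so that $u=E+W$. By \eqref{dE}, $W$ is absolutely continuous with $W_0=\varphi(0)x$ and
$$W'=\rho\varphi W+\rho\varphi E=\rho\varphi u.$$
Thus $W=W^u$, and $X=E+W/\varphi=u+gW$.

(b) Write $W=W^u$. The process $X$ is a product of bounded semimartingales and vanishes at $T$, so $X\in\cXsem(x,T)$. Since $(W/\varphi)'=\rho(u-W)$, we have for $t<T$
$$X_t-(u_t-W_t)=\frac{W_t}{\varphi(t)}=x+\rho\int_0^t(u_s-W_s)\,ds.$$
Uniqueness in \eqref{dE} gives $E^X=u-W$ on $[0,T)$, and therefore $u^X=E^X+W=u$ there. If $u\in\cS$, then $u$ has bounded total variation. So does $X$, because $gW$ has a bounded derivative and the jumps of $X$ at $0$ and $T$ are bounded.\qed

\bigskip

We now compute the expected costs in the new variable. Let $c:=-xS_0+\varphi(0)(x^2+xY_0)$ and, for a bounded semimartingale $u$,
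$$L(u):=\bE\Big[\,\int_{(0,T]}u_{t-}\,dA_t\,\Big],\qquad J(u):=\rho\|u\|^2+\rho\langle\varphi Y,u\rangle-L(u).$$
Both quantities depend only on the restriction of $u$ to $[0,T)$. Condition \eqref{AC} is not assumed in the next lemma.

\begin{lemma}[Expected costs]\label{costlemma}
For every $X\in\cXsem(x,T)$, we have $\bE[\,\cC(X)\,]=c+J(u^X)$.
\end{lemma}

\noindent{\bf Proof.} Write $E=E^X$, $u=u^X$, and $W=W^u$. We begin with the last two terms of \eqref{costs}. By \eqref{dE}, $dX_t=dE_t+\rho E_t\,dt$ and $[X]=[E]$, so \eqref{product} gives
\begin{equation}\label{energy}
\int_{[0,T]}E_{t-}\,dX_t+\frac12[X]_T=\frac12E_T^2+\rho\int_0^TE_t^2\,dt.
\end{equation}
The process $W^2/\varphi$ starts at $\varphi(0)x^2$. It ends at $\frac12E_T^2$, because $X_T=0$ and \eqref{inverse} give $W_T=-\frac12E_T$. Its derivative is $2\rho uW-\rho W^2=\rho(u^2-E^2)$. Hence
\begin{equation}\label{impactcost}
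\frac12E_T^2+\rho\int_0^TE_t^2\,dt=\varphi(0)x^2+\rho\int_0^Tu_t^2\,dt.
\end{equation}

By \eqref{product}, the first two terms of \eqref{costs} add up to $-xS_0-\int_{(0,T]}X_{t-}\,dS^0_t$. By (F1) and \eqref{inverse}, their expectation is
\begin{equation}\label{pricecost}
-xS_0-\bE\Big[\,\int_{(0,T]}X_{t-}\,dA_t\,\Big]=-xS_0-L(u)-\bE\Big[\,\int_{(0,T]}g(t)W_t\,dA_t\,\Big].
\end{equation}
Since $W$ is absolutely continuous, the product rule and \eqref{dY} yield
$$0=W_TY_T=\varphi(0)xY_0+\rho\int_0^T\varphi(t)u_tY_t\,dt+\int_{(0,T]}W_t\,dZ_t+\int_{(0,T]}g(t)W_t\,dA_t.$$
As $W$ is bounded, the $dZ$-integral has mean zero by (F1). So \eqref{pricecost} equals
$$-xS_0-L(u)+\varphi(0)xY_0+\rho\langle\varphi Y,u\rangle.$$
Adding the expectation of \eqref{impactcost} proves the lemma.\qed

\begin{remark}[Origin of the weights]
The variable $u^X$ is dictated by the problem without drift. By \eqref{dE} and \eqref{energy}, the state $U=X-E$ obeys $U'=\rho E$, and the impact costs are $\frac12U_T^2+\rho\int_0^TE_t^2\,dt$. The Riccati equation of this deterministic problem is $\varphi'=\rho\varphi^2$ with $\varphi(T)=\frac12$, and the optimal feedback is $E=-\varphi U$. Thus $u^X=E+\varphi U$ is the deviation from this feedback, and $u=0$ in Lemma~\ref{change}(b) gives the strategy of \cite{ow}.\hfill$\diamondsuit$
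\end{remark}

The last lemma deals with all failures of \eqref{AC} at once. Its proof follows that of Theorem~1 in \cite{LZ}.

\begin{lemma}\label{riesz}
If $J$ is bounded below on $\cS$, then \eqref{AC} holds.
\end{lemma}

\noindent{\bf Proof.} Suppose that $J\ge-K$ on $\cS$. Then $L(u)\le K+\rho+\rho\|\varphi Y\|$ for all $u\in\cS$ with $\|u\|\le1$. So $L$ is a bounded linear functional on the dense subspace $\cS$ of $\cH$, and there is $a\in\cH$ with $L(u)=\langle a,u\rangle$ for all $u\in\cS$. For $u=\one_F\one_{[s,t)}$, this says
$$\bE\big[\,\one_F(A_t-A_s)\,\big]=\bE\Big[\,\one_F\int_s^ta_r\,dr\,\Big],\qquad0\le s<t\le T,\quad F\in\cF_s.$$
Thus $A-\int_0^\cdot a_r\,dr$ is a martingale on $[0,T]$. It is predictable, has finite variation, and starts at zero, so it vanishes by (F3).\qed

\bigskip

\noindent{\bf Proof of Theorem~\ref{main}.} (a) Lemmas~\ref{change}(b) and~\ref{costlemma} give
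\begin{equation}\label{sandwich}
\inf_{X\in\cXsem(x,T)}\bE[\,\cC(X)\,]\le\inf_{X\in\cXBV(x,T)}\bE[\,\cC(X)\,]\le c+\inf_{u\in\cS}J(u).
\end{equation}
If \eqref{AC} fails, the right-hand side is $-\infty$ by Lemma~\ref{riesz}. If \eqref{AC} holds, then $L(u)=\langle A',u\rangle$ for every bounded semimartingale $u$, and so
\begin{equation}\label{square}
J(u)=\rho\|u-u^*\|^2-\rho\|u^*\|^2,\qquad\text{where}\quad u^*:=\frac1{2\rho}A'-\frac12\varphi Y\in\cH.
\end{equation}
By Lemma~\ref{costlemma}, the left-hand side of \eqref{sandwich} is at least $c-\rho\|u^*\|^2$. The right-hand side equals this number because $\cS$ is dense in $\cH$. This is \eqref{value}. We also see that $X\in\cXsem(x,T)$ is optimal if and only if $u^X=u^*$ a.e.

(b) Let $X$ be optimal. Then the semimartingale $2\rho u^X+\rho\varphi Y$ is a representative of $A'$. Fix any semimartingale representative. By right-continuity, $\bP$-a.s.\ $u^X=u^*$ on all of $[0,T)$, so \eqref{inverse} determines $X$ uniquely. To bring $X$ into the form \eqref{optimal}, let $W=W^{u^X}$. By \eqref{dY} and $\varphi(1+g)=1$,
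$$d\Big(W+\frac12\varphi Y\Big)=\rho\varphi\Big(u^*+\frac12\varphi Y\Big)\,dt+\frac12\varphi\,dY=\frac12\varphi\,(dA+dZ+g\,dA)=\frac12\,(dN+dA).$$
Hence, for $t<T$,
$$E^X_t=u^*_t-W_t=\frac1{2\rho}A'_t-\varphi(0)\Big(x+\frac12Y_0\Big)-\frac12(N_t+A_t).$$
Insert this into $X_t=x+E^X_t+\rho\int_0^tE^X_s\,ds$. The two terms $\pm\frac12A_t$ cancel, and since $1-(1+\rho t)\varphi(0)=\varphi(0)g(t)$, we obtain \eqref{optimal}.

If $X$ attains the first infimum, then by (a) it also attains the second. By \eqref{optimal}, on $[0,T)$ the c\`adl\`ag process $\frac1\rho A'-N$ is the sum of $2X$ and a process with Lipschitz paths. It therefore has finite variation on $[0,T)$, and hence on $[0,T]$.

(c) If $A'$ is a.e.\ bounded, then $A$, $Z$, and $Y$ are bounded, and a semimartingale representative of $A'$ is bounded on $[0,T)$ by right-continuity. With this representative, $u^*\one_{[0,T)}$ is a bounded semimartingale. Lemma~\ref{change}(b) provides $X\in\cXsem(x,T)$ with $u^X=u^*$ on $[0,T)$, and this strategy is optimal.\qed

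\bigskip

\noindent{\bf Proof of Corollary~\ref{existence}.} Sufficiency is Theorem~\ref{main}(c). Conversely, let $X$ be optimal and $u=u^X$. We have seen that the semimartingale $2\rho u+\rho\varphi Y$ represents $A'$. Since $u$ is bounded, it remains to bound $\varphi Y$. Substituting this representative into \eqref{dY} gives
$$d\big(e^{-\rho t}\varphi(t)Y_t\big)=e^{-\rho t}\Big(\varphi(t)\,dZ_t+2\rho\big(1-\varphi(t)\big)u_t\,dt\Big).$$
From $Y_T=0$ and (F1), we get
$$\varphi(t)Y_t=-2\rho\,\bE\Big[\,\int_t^Te^{-\rho(s-t)}\big(1-\varphi(s)\big)u_s\,ds\,\Big|\,\cF_t\,\Big].$$
So $|u|\le K$ implies $|\varphi Y|\le2K$.\qed

\end{document}
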